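\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=red,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem*{thmA}{Theorem A}
\newtheorem*{thmB}{Theorem B}
\newtheorem*{thmC}{Theorem C}
\newtheorem*{problem}{Problem}
\newtheorem*{question}{Question}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
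\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\keywords{Phase retrieval, LCA groups, short-time Fourier transform, support conditions, ambiguities, Baire category.}
\subjclass[2020]{43A25, 42C15, 94A20}

\begin{document}

\title[Sharp support conditions for STFT phase retrieval]{Sharp support conditions for STFT phase retrieval along subgroups of LCA groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $G$ be a second countable locally compact abelian group and $\Lambda$ a closed subgroup such that $4\Lambda$ is infinite. We determine the measurable sets $K\subseteq G$ for which some square-integrable window allows phase retrieval in $L^2(K)$ from the short-time Fourier transform on $\Lambda\times\wh G$. They are the sets that do not contain two disjoint $\Lambda$-periodic sets of positive measure. A single generic window serves all of them, and for this window we describe every pair of functions in $L^2(G)$ with the same measurements. In $\R^d$ we also treat subgroups of frequencies. If all positions are available, one frequency suffices, for a suitable window, exactly when the complement of $K$ has positive measure. On a product of two lattices the complement must have infinite measure.
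\end{abstract}

\maketitle

\section{Introduction}

In ptychography, an object is illuminated at a regular array of positions and only the intensity of each diffraction pattern is recorded. Recovering the object amounts to phase retrieval from the short-time Fourier transform (STFT). One often knows in advance a region where the object vanishes, and this paper asks how large that region has to be.

Let $G$ be a second countable locally compact abelian (LCA) group with dual group $\wh G$. The STFT of $f\in L^2(G)$ with window $g\in L^2(G)$ is
$$V_gf(x,\xi)=\int_G f(t)\,\ol{g(t-x)}\,\ol{\ip{t}{\xi}}\,dt,\qquad (x,\xi)\in G\times\wh G .$$
We write $f\sim h$ if $h=cf$ with $|c|=1$. For a measurable set $K\subseteq G$, the space $L^2(K)$ consists of the functions in $L^2(G)$ that vanish outside $K$. As in \cite{ACNPV}, a triple $(g,\Lambda,\Gamma)$ \emph{does phase retrieval in $L^2(K)$} if any $f,h\in L^2(K)$ with $|V_gf|=|V_gh|$ on $\Lambda\times\Gamma$ satisfy $f\sim h$.

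\begin{problem}
Let $\Lambda\subseteq G$ and $\Gamma\subseteq\wh G$ be closed subgroups. For which measurable sets $K\subseteq G$ is there a window $g\in L^2(G)$ such that $(g,\Lambda,\Gamma)$ does phase retrieval in $L^2(K)$?
\end{problem}

The two extreme cases have been studied in detail. For compact $K\subseteq\R^d$, suitable windows and lattices do phase retrieval \cite{GL1,GLS}. Accomazzo, Carando, Nores, Paternostro and Velazquez \cite[Theorem A]{ACNPV} obtained continuous windows and uniformly discrete sampling sets for a large class of LCA groups and compact sets $K$. For $K=G$, on the other hand, a proper subgroup never suffices. This was shown in \cite{AW} for the Gaussian and by Grohs and Liehr \cite{GL2,GL3} for every window on $\R^d$. The version for LCA groups is \cite[Theorem 5.3]{ACNPV}, and it is the reason given there for working with compact supports. One can avoid the obstruction by giving up the group structure of the samples, as in \cite{Li} for a half-line and in \cite{DGLT} for the whole of $\R^d$. Semi-discrete samples with two windows are considered in \cite{CLSZ}.

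We keep the subgroup and a single window, and show that compactness of $K$ is far from necessary. As far as we know, no condition on $K$ that is both necessary and sufficient was available, even in $\R$. Throughout, periodicity and inclusions of measurable sets are understood up to null sets, and $n\Lambda=\{nx:x\in\Lambda\}$. We call $\Gamma\subseteq\wh G$ \emph{determining} if it is a uniqueness set for every Paley--Wiener space with compact spectrum (Definition \ref{def:det}). The basic example is $\Gamma=\wh G$. Our main result is the following.

\begin{thmA}
Let $G$ be a second countable LCA group, $\Lambda\subseteq G$ a closed subgroup such that $4\Lambda$ is infinite, and $\Gamma\subseteq\wh G$ a determining set. There is a window $g\in L^2(G)\cap\calC_0(G)$, of Schwartz class if $G=\R^d$, such that for every measurable $K\subseteq G$ the following are equivalent:
\begin{enumerate}
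\item[(1)] $(g,\Lambda,\Gamma)$ does phase retrieval in $L^2(K)$;
\item[(2)] $(g',\Lambda,\wh G)$ does phase retrieval in $L^2(K)$ for some $g'\in L^2(G)$;
\item[(3)] $K$ does not contain two disjoint $\Lambda$-periodic sets of positive measure.
\end{enumerate}
\end{thmA}

There is no density assumption on $\Lambda$. The hypothesis holds for every infinite closed subgroup of $\R^d$, $\Z^d$, $\T^d$ or $\mathbb Q_p$, and of $\mathbb F_p((t))$ when $p$ is odd. For a lattice $\Lambda\subseteq\R^d$, condition (3) says that almost every coset of $\Lambda$ has a point outside $K$. Thus it is enough that the functions vanish on one fundamental domain. For $G=\Z$ and $\Lambda=n\Z$, it is enough that they vanish at $n-1$ given consecutive points, while no set of $n-2$ points will do.

Theorem A follows from a description of all the ambiguities in $L^2(G)$. We say that $f,h\in L^2(G)$ form a \emph{reflected pair} for $(g,\Lambda)$ if, up to unimodular constants,
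\begin{equation}\label{eq:pair}
f(t)=m(t)\ip{t}{\eta}\,g(y-t),\qquad h(t)=\ol{m(y-t)}\,\ip{t}{\eta}\,g(y-t)
\end{equation}
for some $y\in G$, $\eta\in\wh G$ and some measurable $\Lambda$-periodic function $m$. If $y=0$, $\eta=0$ and $m$ is a trigonometric polynomial, these are the counterexamples of \cite[Section 5]{ACNPV}, which go back to \cite{GL2}, read on the Fourier side. They exist for every window. We prove that this construction cannot be improved, because for most windows nothing else occurs.

\begin{thmB}
Let $G$, $\Lambda$ and $\Gamma$ be as in Theorem A. For every $g$ in a dense $G_\delta$ subset of $L^2(G)\cap\calC_0(G)$, or of the Schwartz space if $G=\R^d$, the following holds. Two functions $f,h\in L^2(G)$ satisfy $|V_gf|=|V_gh|$ on $\Lambda\times\Gamma$ if and only if $f\sim h$ or they form a reflected pair for $(g,\Lambda)$.
\end{thmB}

The closest earlier work we know is that of Wellershoff \cite{We}. It concerns the Gaussian window, and describes entire functions with equal moduli on equidistant parallel lines in terms of their zeros.

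Determining sets are usually not uniformly discrete, so Theorem A does not contain \cite[Theorem A]{ACNPV}. Our last result shows what happens in $\R^d$ when the frequencies are confined to a proper subgroup.

\begin{thmC}
Let $K\subseteq\R^d$ be measurable.
\begin{enumerate}
\item[(1)] Let $\Gamma\subsetneq\R^d$ be a closed subgroup, possibly $\{0\}$. There is $g\in L^2(\R^d)$ such that $(g,\R^d,\Gamma)$ does phase retrieval in $L^2(K)$ if and only if $\R^d\setminus K$ has positive measure.
\item[(2)] Let $\Lambda,\Gamma\subseteq\R^d$ be lattices. If $(g,\Lambda,\Gamma)$ does phase retrieval in $L^2(K)$ for some $g\in L^2(\R^d)$, then almost every coset of $\Lambda$ has infinitely many points outside $K$. In particular, $\R^d\setminus K$ has infinite measure. Such a window does exist if $\R^d\setminus K$ contains arbitrarily large balls.
\end{enumerate}
In both existence statements the window depends on $K$ and can be taken in the Schwartz class.
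\end{thmC}

The proofs in \cite{ACNPV,GLS} are linear and rest on completeness of translates. We instead add to a given window many small, distant bumps whose interference terms can be told apart. Separating such terms by their lags is the principle of off-axis holography \cite{LU}. Sets with distinct differences are used for phase retrieval in \cite{CPT}, and windows are built by successive sparse perturbations, for another purpose, in \cite{DJLT}. The new point is that a nontrivial ambiguity must exchange the contributions of the bumps in pairs. These exchanges fit together into one sesquilinear form, which behaves like a reflection. We conclude with a category argument of the kind used for universal families \cite{GE}. The windows are therefore not explicit, and we make no claim about stability.

Section \ref{sec:prelim} fixes notation and collects three elementary lemmas. Section \ref{sec:tools} constructs the perturbation. Theorems A and B are proved in Section \ref{sec:proofs}, and Theorem C in Section \ref{sec:freq}.

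\section{Preliminaries}\label{sec:prelim}

Our reference for Fourier analysis on LCA groups is \cite{Ru}. The Haar measure of a set $A$ is written $|A|$, the unit circle $\T$, and the closed unit ball of $L^2(G)$ is $\B$. Sesquilinear forms are linear in the first variable. Let $T_xf(t)=f(t-x)$ and $M_\xi f(t)=\ip t\xi f(t)$. For $z=(x,\xi)$ put $\pi(z)=M_\xi T_x$, so that $V_gf(z)=\ip{f}{\pi(z)g}$. Then
$$\pi(z)\pi(w)=\sigma(z,w)\pi(z+w),\qquad \sigma\big((x,\xi),(y,\eta)\big)=\ol{\ip x\eta},$$
and the function $\chi_0(x,\xi)=\ol{\ip x\xi}$ satisfies
\begin{equation}\label{eq:chi0}
\chi_0(z+w)=\chi_0(z)\chi_0(w)\,\sigma(z,w)\sigma(w,z).
\end{equation}
For $f,h,\phi\in L^2(G)$ we set
$$Q_{f,h}(\phi)=|\ip f\phi|^2-|\ip h\phi|^2 .$$
By polarization, $Q_{f,h}$ vanishes identically if and only if $f\sim h$.

\begin{definition}\label{def:det}
For a compact set $C\subseteq G$, let $PW_C(\wh G)$ be the space of Fourier transforms of functions in $L^2(C)$. A set $\Gamma\subseteq\wh G$ is \emph{determining} if, for every compact $C$, the only element of $PW_C(\wh G)$ that vanishes on $\Gamma$ is $0$.
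\end{definition}

In $\R^d$ every ball is determining. So is the discrete set $\{\sqrt n:n\in\N\}^d$, by Jensen's formula applied in one variable at a time.

A measurable function $m$ is \emph{$\Lambda$-periodic} if $T_xm=m$ a.e.\ for each $x\in\Lambda$, and a set is $\Lambda$-periodic if its indicator function is. The next lemma is the computation behind the counterexamples in \cite{GL2,ACNPV}.

\begin{lemma}\label{lem:pair}
Let $\Lambda\subseteq G$ be a subgroup, $g\in L^2(G)$, and let $f,h\in L^2(G)$ be given by \eqref{eq:pair}. Then
$$V_gh(x,\xi)=\ol{\ip{x+y}{\xi-\eta}}\;\ol{V_gf(x,\xi)}\qquad\text{for all }(x,\xi)\in\Lambda\times\wh G .$$
\end{lemma}

\begin{proof}
Substitute $t=x+y-s$ in the integral defining $V_gh(x,\xi)$ and use that $m(s-x)=m(s)$.
\end{proof}

From now on $X$ denotes the Banach space $L^2(G)\cap\calC_0(G)$ with the norm $\|\cdot\|_2+\|\cdot\|_\infty$. If $G=\R^d$, it may equally denote the Schwartz space. A property holds for \emph{generic} $g$ if it holds on a dense $G_\delta$ subset of $X$.

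\begin{lemma}\label{lem:open}
Let $E\subseteq L^2(G)$ be a closed subspace, $\Sigma\subseteq G\times\wh G$ and $\varepsilon>0$. Let $\Theta:X\times\B\times\B\to\R$ be sequentially continuous, where $\B$ carries the weak topology. Then the set
$$\big\{g\in X:\ \Theta(g,f,h)<\varepsilon\text{ whenever }f,h\in E\cap\B\text{ and }|V_gf|=|V_gh|\text{ on }\Sigma\big\}$$
is open.
\end{lemma}

\begin{proof}
Let $g_n\to g$ with each $g_n$ outside the set, and choose pairs $f_n,h_n$ that witness this. Along a subsequence they converge weakly to some $f,h\in E\cap\B$. Then $V_{g_n}f_n\to V_gf$ and $V_{g_n}h_n\to V_gh$ pointwise. Hence $|V_gf|=|V_gh|$ on $\Sigma$ and $\Theta(g,f,h)\ge\varepsilon$.
\end{proof}

\begin{lemma}\label{lem:nonzero}
A generic $g$ satisfies $g\neq0$ a.e.\ and $\wh g\ne0$ a.e.
\end{lemma}

\begin{proof}
Fix a compact set $C\subseteq G$ and $\varepsilon>0$. The condition $|\{t\in C:g(t)=0\}|<\varepsilon$ is open, because convergence in $X$ implies convergence in measure. To see that it is dense, take $\phi\in X$ without zeros on $C$. The zero sets in $C$ of the functions $g+s\phi$, $s\in\R$, are pairwise disjoint, so all but countably many are null. Baire's theorem and $\sigma$-compactness give the first claim. The second is proved in the same way, with $\wh\phi$ free of zeros on a given compact subset of $\wh G$.
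\end{proof}

\section{Main tools: interference terms and rank-one forms}\label{sec:tools}

In this section $\Lambda$ and $\Gamma$ are as in Theorem A, and $S=\Lambda\times\wh G$.

\subsection{Separation of interference terms}

We first choose a dense subspace $\calD\subseteq X$ that consists of compactly supported functions and is invariant under every $\pi(z)$. There are two cases.

\emph{Case 1: $2\Lambda$ is not relatively compact.} This is always so in $\R^d$. We take $\calD=X\cap\calC_c(G)$.

\emph{Case 2: $L=\ol{2\Lambda}$ is compact.} Then $2\wh L$ is infinite. Otherwise its annihilator $\{x\in L:2x=0\}$ would have finite index in $L$, and $4\Lambda\subseteq 2L$ would be finite. For $\alpha\in\wh L$ let
$$H_\alpha=\{\psi\in L^2(G):T_x\psi=\ol{\ip x\alpha}\,\psi\text{ for all }x\in L\}.$$
These spaces are mutually orthogonal and translation invariant, and $M_\xi H_\alpha=H_{\alpha+\xi|_L}$. We let $\calD$ be the linear span of the spaces $H_\alpha\cap\calC_c(G)$. It contains $\int_Lp(x)T_x\psi\,dx$ for every $\psi\in\calC_c(G)$ and every trigonometric polynomial $p$ on $L$, so it is dense in $X$.

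\begin{lemma}\label{lem:sep}
Given $\psi_0,\dots,\psi_r\in\calD$, there are $z_0=0,z_1,\dots,z_r\in S$ with the following properties.
\begin{enumerate}
\item[(a)] The functions $\pi(z_j-z_i)\psi_j$, indexed by the ordered pairs $(i,j)$ with $i\ne j$, are mutually orthogonal.
\item[(b)] Let $\delta_0,\dots,\delta_r>0$ and $g=\sum_i\delta_i\pi(z_i)\psi_i$. Suppose that $f,h\in L^2(G)$ satisfy $|V_gf|=|V_gh|$ on $\Lambda\times\Gamma$, and put
$$u_i(z)=\delta_i\ip{f}{\pi(z)\pi(z_i)\psi_i},\qquad v_i(z)=\delta_i\ip{h}{\pi(z)\pi(z_i)\psi_i}.$$
Then, at every point of $S$,
\begin{equation}\label{eq:gram}
u_i\ol{u_j}=v_i\ol{v_j}\quad(i\neq j)\qquad\text{and}\qquad\sum_i|u_i|^2=\sum_i|v_i|^2 .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
In Case 1, let $A=\Lambda$ and let $C\subseteq G$ be a compact set containing all the supports of the $\psi_i$. In Case 2, let $A=\wh L$ and let $C\subseteq\wh L$ be a finite set such that every $\psi_i$ lies in $\bigoplus_{\alpha\in C}H_\alpha$. In both cases $2A$ is not relatively compact.

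We choose $a_0=0,a_1,\dots,a_r\in A$ so that the sets
\begin{equation}\label{eq:sidon}
C-C\qquad\text{and}\qquad a_i-a_j+C-C\quad(i\ne j)
\end{equation}
are pairwise disjoint. This can be done inductively. The conditions on a new point $a$ have the form $a\notin C_1$ and $2a\notin C_2$ with $C_1,C_2$ compact, and both hold if $2a\notin 2C_1\cup C_2$. In Case 1 put $z_i=(a_i,0)$. In Case 2 put $z_i=(0,\xi_i)$, where $\xi_i\in\wh G$ extends $a_i$ and $\xi_0=0$.

The sets $a_j-a_i+C$ with $i\ne j$ are pairwise disjoint. The functions in (a) are supported in these sets in Case 1, and lie in the corresponding sums of spaces $H_\alpha$ in Case 2. This proves (a).

For (b), note that $g$ has compact support. So, for $x\in\Lambda$, the function $|V_gf(x,\cdot)|^2-|V_gh(x,\cdot)|^2$ is the Fourier transform of an element of $\calC_c(G)$. It vanishes on $\Gamma$, hence everywhere. Therefore
$$\sum_{i,j}\big(u_i\ol{u_j}-v_i\ol{v_j}\big)=0\qquad\text{on }S .$$
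In Case 1, fix $x\in\Lambda$. As a function of $\xi$, the $(i,j)$ term is the Fourier transform of a continuous function supported in $a_i-a_j+C-C$. In Case 2, fix $z\in S$. As a function of $x\in L$, the $(i,j)$ term at the point $z+(x,0)$ is a trigonometric polynomial with frequencies in $a_i-a_j+C-C$. Since the sets \eqref{eq:sidon} are disjoint, each term with $i\neq j$ vanishes, and so does the sum of the diagonal terms.
\end{proof}

The equations \eqref{eq:gram} leave only one way for the moduli to differ.

\begin{lemma}\label{lem:swap}
Let $u,v\in\C^{r+1}$ satisfy \eqref{eq:gram}, and suppose that $|u_i|\ne|v_i|$. Then there is an index $j\neq i$, the \emph{partner} of $i$, such that
$$|u_j|=|v_i|,\qquad|v_j|=|u_i|,\qquad u_k=v_k=0\quad\text{for }k\notin\{i,j\}.$$
\end{lemma}

\begin{proof}
The matrix $uu^*-vv^*$ is diagonal, has trace zero and has rank at most $2$. Its $i$-th diagonal entry is nonzero, so exactly one other diagonal entry, say the $j$-th, is nonzero. Its range is the coordinate plane indexed by $i,j$. This range is contained in the span of $u$ and $v$, so $u$ and $v$ lie in that plane. Finally, the pairs $|u_i|^2,|u_j|^2$ and $|v_i|^2,|v_j|^2$ have the same sum and the same product, so they agree up to order.
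\end{proof}

\subsection{Forms of rank one in each variable}

Let $W$ be a finite-dimensional complex vector space. Let $\calQ$ be the space of functions $\psi\mapsto b(\psi,\psi)$, where $b$ is a sesquilinear form on $W$. The \emph{rank} of such a function is the rank of $b$. We view the elements of $\calQ\otimes\calQ$ as functions on $W\times W$. The next lemma is a relative of Wigner's theorem and of the description of positive maps that preserve pure states \cite[Chapter 2]{Da}. We prove it in the form we need.

\begin{lemma}\label{lem:wigner}
Let $\kappa\in\calQ\otimes\calQ$ be real-valued. Suppose that $\kappa(\psi,\cdot)$ and $\kappa(\cdot,\psi)$ have rank at most one for every $\psi\in W$. Then $|\kappa|=|\beta|^2$ for a form $\beta$ on $W\times W$ that is either bilinear or sesquilinear.
\end{lemma}

\begin{proof}
Assume $\kappa\ne0$. In coordinates, $\kappa(\psi,\phi)=F(\psi,\ol\psi,\phi,\ol\phi)$, where the polynomial $F(a,a',b,b')$ is linear in each of its four vector variables. Factors of a multihomogeneous polynomial are multihomogeneous. So each of the four variables occurs in exactly one irreducible factor of $F$, and occurs there linearly.

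Consider the matrix of $F$ as a bilinear form in $(b,b')$. Its $2\times2$ minors are polynomials in $(a,a')$ that vanish whenever $a'=\ol a$, so they are zero. Hence, over the field $\C(a,a')$, the polynomial $F$ is a linear form in $b$ times a linear form in $b'$. By Gauss's lemma, no irreducible factor of $F$ contains both $b$ and $b'$. In the same way, none contains both $a$ and $a'$. Grouping the factors, we get
$$F=F_1(a,b)F_2(a',b')\qquad\text{or}\qquad F=F_1(a,b')F_2(a',b)$$
with $F_1,F_2$ bilinear. Thus $\kappa=\beta\,\ol{\beta'}$, where $\beta$ and $\beta'$ are both bilinear or both sesquilinear. On the connected set where $\beta'\neq0$, the quotient $\beta/\beta'=\kappa/|\beta'|^2$ is real-valued. It is also holomorphic in $(\psi,\phi)$ or in $(\psi,\ol\phi)$, so it is constant. Rescaling $\beta$ finishes the proof.
\end{proof}

The last argument also shows that two forms of the same type with the same modulus differ by a unimodular constant. We use this below without further mention.

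\subsection{The perturbation}

Call a finite set $Z\subseteq S$ \emph{admissible} if $0\in Z=-Z$ and $\sigma(z,w)^2\ne\sigma(w,z)^2$ for some $z,w\in Z$. Let $\calT(Z)$ be the compact set of all maps $\tau:Z+Z\to\T$ such that $\tau(z+w)=\tau(z)\tau(w)$ for $z,w\in Z$.

\begin{proposition}\label{prop:key}
Let $g_0,\phi_0\in\calD$, let $\varepsilon>0$ and let $Z\subseteq S$ be admissible. There is $g_1\in\calD$ with the following property. Suppose that $\delta>0$, $g=g_0+\delta g_1$, and that $f,h\in\B$ satisfy
$$|V_gf|=|V_gh|\ \text{ on }\Lambda\times\Gamma\qquad\text{and}\qquad|Q_{f,h}(\phi_0)|\ge\varepsilon .$$
Then there are $c\in\T$ and $\tau\in\calT(Z)$ such that
$$V_{g_0}f(z)=c\,\tau(z)\chi_0(z)\,\ol{V_{g_0}h(z)}\qquad\text{for all }z\in Z .$$
\end{proposition}

\begin{proof}
\emph{Step 1: construction of $g_1$.} We may assume $\phi_0\neq0$. Put $Z'=Z+Z$ and define finite-dimensional spaces $W_0\subseteq W_1\subseteq W\subseteq\calD$ by
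$$W_0=\operatorname{span}\{g_0,\phi_0\},\qquad W_1=\sum_{z\in Z'}\pi(z)W_0,\qquad W=\sum_{z\in Z'}\pi(z)W_1 .$$
Let $\calP\supseteq\calQ$ be the space of complex-valued polynomials of degree at most $4$ on the real vector space underlying $W$. Let $n=\dim_\C\calP$ and $N=4n^3\,\#Z'$. Choose a set $\Psi\subseteq W$ of $N$ points such that
\begin{enumerate}
\item[(i)] $|Q_{f,h}(\psi)-Q_{f,h}(\phi_0)|\le\varepsilon/2$ for all $\psi\in\Psi$ and all $f,h\in\B$;
\item[(ii)] evaluation at any $n$ points of $\Psi$ is an isomorphism from $\calP$ onto $\C^n$.
\end{enumerate}
Condition (i) holds for all $\psi$ near $\phi_0$. Condition (ii) only requires finitely many nonzero polynomials on $W^N$ not to vanish. So such a set exists.

Let $\rho=\max_{\psi\in\Psi}\|\psi\|_2$ and fix an integer $\ell>4\rho^2/\varepsilon$. Put $\psi_0=g_0$, and let $\psi_1,\dots,\psi_r$ list the elements of $\Psi$, each of them $\ell$ times. With the points $z_i$ of Lemma \ref{lem:sep}, define
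$$g_1=\sum_{i=1}^r\pi(z_i)\psi_i .$$
Now let $\delta,f,h$ be as in the statement. Let $u_i,v_i$ be as in Lemma \ref{lem:sep}(b), with $\delta_0=1$ and $\delta_i=\delta$ for $i\geq1$.

\smallskip
\emph{Step 2: some copy of each $\psi$ has partner $0$.} Fix $\psi\in\Psi$, and let $i\geq1$ be one of the $\ell$ indices with $\psi_i=\psi$. At the point $-z_i$ we have $|u_i|=\delta|\ip f\psi|$ and $|v_i|=\delta|\ip h\psi|$. These differ by (i), so $i$ has a partner $j$ at this point. If $j\neq0$, the function $e_i=\pi(z_j-z_i)\psi_j$ satisfies
$$|\ip f{e_i}|^2+|\ip h{e_i}|^2=|\ip h\psi|^2+|\ip f\psi|^2\ge\varepsilon/2 .$$
The functions $e_i$ are orthogonal by Lemma \ref{lem:sep}(a) and have norm at most $\rho$. If all $\ell$ indices had a nonzero partner, Bessel's inequality would give $\ell\varepsilon/2\le2\rho^2$, contrary to the choice of $\ell$. So one of them, which we call $i(\psi)$, has partner $0$. Define
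$$f_\psi=\delta^{-1}\pi(z_{i(\psi)})f,\qquad h_\psi=\delta^{-1}\pi(z_{i(\psi)})h .$$
Then Lemma \ref{lem:swap} gives
\begin{equation}\label{eq:level1}
|\ip{f_\psi}{g_0}|=|\ip h\psi|,\qquad|\ip{h_\psi}{g_0}|=|\ip f\psi|\qquad(\psi\in\Psi).
\end{equation}

\smallskip
\emph{Step 3: the selected copies are partners of each other.} For $\psi\in\Psi$ and $z\in Z'$, define $q_{\psi,z}\in\calP$ by $q_{\psi,z}(\phi)=Q_{f_\psi,h_\psi}(\pi(z)\phi)$. By \eqref{eq:level1}, its value at $\pi(-z)g_0\in W$ is $-Q_{f,h}(\psi)\ne0$. By (ii), it therefore has fewer than $n$ zeros in $\Psi$.

Call a pair $\{\psi,\phi\}$ of distinct points of $\Psi$ \emph{bad} if $q_{\psi,z}(\phi)\,q_{\phi,z}(\psi)=0$ for some $z\in Z'$. There are fewer than $nN\,\#Z'$ bad pairs. The expected number of bad pairs in a random subset of $\Psi$ with $2n$ elements is thus less than $nN\,\#Z'\,(2n/N)^2=1$. Choose such a subset with no bad pair, and split it into two sets $\Psi_1,\Psi_2$ of $n$ elements each.

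Let $\psi\in\Psi_1$, $\phi\in\Psi_2$ and $z\in Z'$, and write $i=i(\psi)$, $j=i(\phi)$. At the point $z-z_i-z_j\in S$ we have
\begin{align*}
|u_j|&=\delta^2|\ip{f_\psi}{\pi(z)\phi}|,&|v_j|&=\delta^2|\ip{h_\psi}{\pi(z)\phi}|,\\
|u_i|&=\delta^2|\ip{f_\phi}{\pi(z)\psi}|,&|v_i|&=\delta^2|\ip{h_\phi}{\pi(z)\psi}|.
\end{align*}
Since $\{\psi,\phi\}$ is not bad, $|u_i|\ne|v_i|$ and $|u_j|\ne|v_j|$. By Lemma \ref{lem:swap}, the partner of $i$ can only be $j$. Hence
\begin{equation}\label{eq:level2}
|\ip{f_\psi}{\pi(z)\phi}|^2=|\ip{h_\phi}{\pi(z)\psi}|^2\qquad(\psi\in\Psi_1,\ \phi\in\Psi_2,\ z\in Z').
\end{equation}

\smallskip
\emph{Step 4: interpolation.} By (ii), for each $z\in Z'$ there is a unique $\kappa_z\in\calP\otimes\calP$ that takes the values \eqref{eq:level2} on $\Psi_1\times\Psi_2$. By uniqueness it is real-valued. Using (ii) again, we have on all of $W$
\begin{equation}\label{eq:slices}
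\begin{aligned}
\kappa_z(\psi,\cdot)&=|\ip{f_\psi}{\pi(z)\,\cdot\,}|^2&&\text{for }\psi\in\Psi_1,\\
\kappa_z(\cdot,\phi)&=|\ip{h_\phi}{\pi(z)\,\cdot\,}|^2&&\text{for }\phi\in\Psi_2 .
\end{aligned}
\end{equation}
Write $\kappa=\kappa_0$. Expanding in the Lagrange bases of $\Psi_1$ and of $\Psi_2$ shows that $\kappa$ lies in $(\calP\otimes\calQ)\cap(\calQ\otimes\calP)=\calQ\otimes\calQ$. As functions of $\psi$, the $2\times 2$ minors of the matrix of $\kappa(\psi,\cdot)$ belong to $\calP$ and vanish on $\Psi_1$. So $\kappa(\psi,\cdot)$ has rank at most one for every $\psi\in W$, and the same holds in the other variable. By Lemma \ref{lem:wigner}, $|\kappa|=|\beta|^2$ with $\beta$ bilinear or sesquilinear.

By \eqref{eq:level1} and \eqref{eq:slices}, $\kappa(\psi,g_0)=|\ip h\psi|^2$ on $\Psi_1$ and $\kappa(g_0,\phi)=|\ip f\phi|^2$ on $\Psi_2$. Both identities extend to $W$ by (ii), so
\begin{equation}\label{eq:beta1}
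|\beta(\psi,g_0)|=|\ip\psi h|,\qquad|\beta(g_0,\phi)|=|\ip f\phi|\qquad(\psi,\phi\in W).
\end{equation}
Next, let $z\in Z'$ and $\phi\in W_1$. By \eqref{eq:slices}, $\kappa_z(\psi,\phi)=\kappa(\psi,\pi(z)\phi)$ for $\psi\in\Psi_1$, and hence for all $\psi\in W$. Likewise $\kappa_z(\psi,\phi)=\kappa(\pi(z)\psi,\phi)$ for $\psi\in W_1$ and $\phi\in W$. Comparing the two, we find $\chi(z)\in\T$ such that
\begin{equation}\label{eq:beta2}
\beta(\psi,\pi(z)\phi)=\chi(z)\,\beta(\pi(z)\psi,\phi)\qquad(\psi,\phi\in W_1,\ z\in Z').
\end{equation}

\smallskip
\emph{Step 5: identification of $\chi$.} Since $Q_{f,h}(\phi_0)\neq0$, \eqref{eq:beta1} provides $\psi,\phi'\in W_0$ with $\beta(\psi,\phi')\ne0$. Let $z,w\in Z$ and $\phi=\pi(z+w)^{-1}\phi'$. The vectors $\phi$, $\pi(w)\phi$ and $\pi(z)\psi$ lie in $W_1$. Applying \eqref{eq:beta2} at $z$, at $w$ and at $z+w$, we get
\begin{align*}
\beta(\psi,\pi(z)\pi(w)\phi)&=\chi(z)\chi(w)\,\beta(\pi(w)\pi(z)\psi,\phi)\\
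&=\frac{\chi(z)\chi(w)}{\chi(z+w)}\,\sigma(w,z)\,\beta(\psi,\phi').
\end{align*}
The left-hand side equals $\beta(\psi,\sigma(z,w)\phi')$. Consequently,
$$\frac{\chi(z+w)}{\chi(z)\chi(w)}=\begin{cases}\sigma(w,z)/\sigma(z,w)&\text{if $\beta$ is bilinear,}\\ \sigma(w,z)\,\sigma(z,w)&\text{if $\beta$ is sesquilinear.}\end{cases}$$
The quotient on the left is symmetric in $z$ and $w$. In the bilinear case this would force $\sigma(z,w)^2=\sigma(w,z)^2$ for all $z,w\in Z$, which contradicts admissibility. So $\beta$ is sesquilinear, and $\tau=\chi/\chi_0$ belongs to $\calT(Z)$ by \eqref{eq:chi0}.

Finally, \eqref{eq:beta1} now gives $c_1,c_2\in\T$ with $\beta(\cdot,g_0)=c_1\ip{\cdot}{h}$ and $\beta(g_0,\cdot)=c_2\ip f\cdot$ on $W$. Taking $\psi=\phi=g_0$ in \eqref{eq:beta2}, we obtain
$$c_2\,V_{g_0}f(z)=c_1\,\chi(z)\,\ol{V_{g_0}h(z)}\qquad(z\in Z),$$
as required.
\end{proof}

\section{Proofs of Theorems A and B}\label{sec:proofs}

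\begin{proof}[Proof of Theorem B]
Reflected pairs have the same measurements by Lemma \ref{lem:pair}. We prove the converse.

Let $S_0$ be a countable dense subgroup of $S=\Lambda\times\wh G$. Since $2\Lambda\neq\{0\}$, there are $z,w\in S$ with $\sigma(z,w)^2\ne\sigma(w,z)^2$, and by continuity there are such points in $S_0$. Hence $S_0$ is the union of an increasing sequence of admissible sets $Z_\nu$, $\nu\ge1$. Let $\calD_0\subseteq\calD$ be countable and dense in $L^2(G)$. Define
$$d_\nu(g,f,h)=\min_{c\in\T,\ \tau\in\calT(Z_\nu)}\ \max_{z\in Z_\nu}\big|V_gf(z)-c\,\tau(z)\chi_0(z)\ol{V_gh(z)}\big| .$$
For $\phi_0\in\calD_0$ and $\nu\ge1$, let $\mathcal O(\phi_0,\nu)$ be the set of all $g\in X$ such that
$$\min\big\{|Q_{f,h}(\phi_0)|,\ d_\nu(g,f,h)\big\}<1/\nu$$
whenever $f,h\in\B$ and $|V_gf|=|V_gh|$ on $\Lambda\times\Gamma$.

This set is open by Lemma \ref{lem:open}. To see that it is dense, take $g_0\in\calD$, apply Proposition \ref{prop:key} with $\varepsilon=1/\nu$ and $Z=Z_\nu$, and let $g=g_0+\delta g_1$. Every pair as above with $|Q_{f,h}(\phi_0)|\ge1/\nu$ satisfies $d_\nu(g_0,f,h)=0$, and hence $d_\nu(g,f,h)\le2\delta\|g_1\|_2$. So $g\in\mathcal O(\phi_0,\nu)$ for all small $\delta>0$.

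By Baire's theorem and Lemma \ref{lem:nonzero}, a generic $g$ belongs to all the sets $\mathcal O(\phi_0,\nu)$ and is nonzero a.e. Fix such a $g$, and let $f\not\sim h$ have the same measurements. After scaling, $f,h\in\B$. Choose $\phi_0\in\calD_0$ with $Q_{f,h}(\phi_0)\ne0$. Then $d_\nu(g,f,h)<1/\nu$ for all large $\nu$. A diagonal argument gives $c\in\T$ and a homomorphism $\tau:S_0\to\T$ such that
\begin{equation}\label{eq:conj}
V_gf=c\,\tau\,\chi_0\,\ol{V_gh}\qquad\text{on }S_0 .
\end{equation}
If $V_gh$ vanished on $S$, so would $V_gf$. Then $f\ol g=h\ol g=0$ and $f=h=0$, which is excluded. So $V_gh$ has no zeros on some nonempty open subset of $S$, and \eqref{eq:conj} shows that $\tau$ is continuous at some point of $S_0$. Being a homomorphism, $\tau$ is uniformly continuous and extends to a character of $S$. Thus $\tau(x,\xi)=\ip x\eta\ol{\ip y\xi}$ for some $\eta\in\wh G$ and $y\in G$, and by continuity
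$$V_gf(x,\xi)=c\,\ip x\eta\,\ol{\ip{x+y}\xi}\;\ol{V_gh(x,\xi)}\qquad\text{on }S .$$
For fixed $x\in\Lambda$, both sides are Fourier transforms of integrable functions. Therefore
$$f(t)\,\ol{g(t-x)}=c\,\ip x\eta\,\ol{h(x+y-t)}\,g(y-t)\qquad\text{for a.e. }t .$$
This says that $m(t)=\widetilde m(t-x)$ a.e., where
$$m(t)=\frac{f(t)}{\ip t\eta\,g(y-t)},\qquad\widetilde m(s)=c\,\ol{\ip s\eta}\;\frac{\ol{h(y-s)}}{\ol{g(s)}} .$$
Taking $x=0$ gives $m=\widetilde m$, and the remaining $x\in\Lambda$ show that $m$ is $\Lambda$-periodic. Solving for $f$ and $h$ gives \eqref{eq:pair}, with $h$ multiplied by the unimodular constant $c\,\ol{\ip y\eta}$.
\end{proof}

\begin{proof}[Proof of Theorem A]
Let $g$ satisfy the conclusion of Theorem B and be nonzero a.e. Clearly (1) implies (2).

To prove that (2) implies (3), suppose that $K$ contains disjoint periodic sets $P_1,P_2$ of positive measure, and let $g'\in L^2(G)$. By Fubini's theorem there is $y\in G$ such that the periodic set $P=P_1\cap(y-P_2)$ has positive measure. The functions
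$$f=\mathbf 1_P\,g'(y-\cdot),\qquad h=\mathbf 1_{y-P}\,g'(y-\cdot)$$
form a reflected pair for $(g',\Lambda)$, with $f\in L^2(P_1)$ and $h\in L^2(P_2)$. If $h\ne0$, then $f\not\sim h$. If $h=0$, then $g'$ vanishes on $P$, so $V_{g'}u=0$ on $\Lambda\times\wh G$ for every $u\in L^2(P)$. In both cases phase retrieval fails.

To prove that (3) implies (1), it suffices by Theorem B to show that $f\sim h$ whenever $f,h\in L^2(K)$ are given by \eqref{eq:pair}. We may assume that $m$ is not a.e.\ zero. Since $g\ne0$ a.e., the periodic sets $P=\{m\ne0\}$ and $y-P$ are contained in $K$. By (3), every periodic function is a.e.\ constant on $P\cup(y-P)$. Applied to $m$, this shows that $m=a\mathbf 1_P$ with $a\neq0$ and that $y-P\subseteq P$. Reflecting the last inclusion gives $y-P=P$. Hence $h=(\ol a/a)f$.
\end{proof}

\begin{remark}
For the window just used, both members of a reflected pair have periodic zero sets. So every $f\in L^2(G)$ whose zero set is not $\Lambda$-periodic is determined up to a global phase among \emph{all} functions in $L^2(G)$, with no prior knowledge of its support.
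\end{remark}

\begin{remark}
The bilinear alternative in Step 5 reflects a real phenomenon. If $2\Lambda=\{0\}$ and $m$ is bounded and $\Lambda$-periodic, put
$$f(t)=m(t)\,\ol{g(t+y)},\qquad h(t)=m(t-y)\,\ol{g(t-y)}.$$
Then $h\,\ol{T_xg}=T_{x+y}(f\,\ol{T_xg})$ for $x\in\Lambda$, so $|V_gf|=|V_gh|$ on $\Lambda\times\wh G$. We do not treat subgroups with $4\Lambda$ finite.
\end{remark}

\section{Subgroups of frequencies and limitations for lattices}\label{sec:freq}

We now prove Theorem C. The positive half of part (1) holds on any second countable LCA group, in the following form.

\begin{proposition}\label{prop:one}
Let $E\subseteq L^2(G)$ be a closed subspace that contains no nonzero function with compactly supported Fourier transform. For generic $g$, any $f,h\in E$ with $|V_gf|=|V_gh|$ on $G\times\{0\}$ satisfy $f\sim h$.
\end{proposition}

\begin{proof}
Fix $x_0\in G$, $\phi\in L^2(G)$ and $\varepsilon>0$, and put
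$$\Theta(g,f,h)=\Big|\operatorname{Re}\big\langle\,\ol{V_gf(x_0,0)}\,f-\ol{V_gh(x_0,0)}\,h,\ \phi\,\big\rangle\Big| .$$
We claim that the open set of Lemma \ref{lem:open}, with $\Sigma=G\times\{0\}$, is dense.

Functions with compactly supported Fourier transform are dense in $X$. Let $g_0$ be one of them, with $\wh{g_0}$ supported in the compact set $C$. Take $\theta\in L^1(G)$ such that $\wh\theta=1$ on $C-C$ and $\wh\theta$ is supported in a compact symmetric set $C'$; see \cite[Section 2.6]{Ru}. Let $Y$ be the translation-invariant space of all $\psi\in X$ such that $\wh\psi$ has compact support disjoint from $C+C'$. A function orthogonal to $Y$ has its Fourier transform supported in $C+C'$. By hypothesis, the orthogonal projection $P_E$ therefore maps $Y$ onto a dense subspace of $E$. Choose $\psi\in Y$ with
\begin{equation}\label{eq:approx}
\|P_E(T_{x_0}\psi-\phi)\|_2\,\|g_0\|_2<\varepsilon/4 .
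\end{equation}

Let $g=g_0+\delta\psi$ with $\delta>0$, and suppose that $f,h\in E\cap\B$ have the same measurements. Then $A_0+2\delta A_1+\delta^2A_2=0$ on $G$, where
\begin{gather*}
A_0(x)=Q_{f,h}(T_xg_0),\qquad A_2(x)=Q_{f,h}(T_x\psi),\\
A_1(x)=\operatorname{Re}\big(\ip f{T_x\psi}\ol{\ip f{T_xg_0}}-\ip h{T_x\psi}\ol{\ip h{T_xg_0}}\big).
\end{gather*}
These are inverse Fourier transforms of integrable functions. The spectrum of $A_0$ lies in $C-C$, and that of $A_1$ avoids $C'$. So $\theta*A_0=A_0$ and $\theta*A_1=0$, which gives $2A_1=\delta(\theta*A_2-A_2)$. Hence
$$|A_1(x_0)|\le\delta\,(1+\|\theta\|_1)\,\|\psi\|_2^2 .$$
Together with \eqref{eq:approx}, this shows that $\Theta(g,f,h)\le\varepsilon/2+O(\delta)$, uniformly in $f$ and $h$. The claim follows.

Now let $x_0$ and $\phi$ run through countable dense sets, and let $\varepsilon$ tend to $0$. For generic $g$, any $f,h\in E$ with the same measurements satisfy
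$$\ol{V_gf(x,0)}\,f=\ol{V_gh(x,0)}\,h\qquad\text{for all }x\in G .$$
If $V_gf(x,0)\ne0$ for some $x$, then $f\sim h$. Otherwise $\wh f\,\ol{\wh g}=\wh h\,\ol{\wh g}=0$, and $f=h=0$ by Lemma \ref{lem:nonzero}.
\end{proof}

When both variables are sampled on lattices, reflected pairs with different centers can be added. This leaves enough freedom to impose finitely many zeros on each coset.

\begin{proposition}\label{prop:lattice}
Let $\Lambda,\Gamma\subseteq\R^d$ be lattices and let $K\subseteq\R^d$ be measurable. Suppose that $(t+\Lambda)\setminus K$ is finite for all $t$ in a set of positive measure. Then there is no $g\in L^2(\R^d)$ for which $(g,\Lambda,\Gamma)$ does phase retrieval in $L^2(K)$.
\end{proposition}

\begin{proof}
Fix Borel representatives of $K$ and $g$, and let $\Gamma^\perp$ be the dual lattice. For some integer $\mu\geq0$, the periodic set $P_0=\{t:\#((t+\Lambda)\setminus K)\le\mu\}$ has positive measure. By the Poincar\'e recurrence theorem on $\R^d/\Lambda$, almost every $t\in P_0$ satisfies $t+a\in P_0$ for infinitely many $a\in\Gamma^\perp$.

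Choose $y$ such that $P_0\cap(y-P_0)$ has positive measure, and let $n=2\mu+1$. For almost every $t$ in this intersection, there are sets $A,B\subseteq\Gamma^\perp$ of $n$ elements each such that the $n^2$ sums $a+b$ are distinct and
$$t+A\subseteq P_0,\qquad y-t+B\subseteq P_0 .$$
The sets
\begin{align*}
I&=\{(a,\lambda)\in A\times\Lambda:t+a+\lambda\notin K\},\\
J&=\{(b,\lambda)\in B\times\Lambda:y-t+b+\lambda\notin K\}
\end{align*}
then have at most $n\mu$ elements each. There are only countably many possibilities for $(A,B,I,J)$, so one of them serves all $t$ in a Borel set $P$ of positive measure. Intersect $P$ with a small ball around a density point $t_0$ such that $2t_0\notin y+B-A+\Lambda$. Then the $\Lambda$-translates of $P$ are pairwise disjoint, and so are its $\Gamma^\perp$-translates. Moreover, the sets
$$\Omega_1=P+A+\Lambda,\qquad\Omega_2=y-P+B+\Lambda$$
are disjoint, and $\Omega_2\setminus K$ is bounded.

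For $t\in P$, consider the following linear system in the unknowns $(c_{ab})_{a\in A,\,b\in B}$:
\begin{align}
\sum_{b\in B}c_{ab}\,g(y+b-t-\lambda)&=0\qquad\text{for }(a,\lambda)\in I,\label{eq:sys1}\\
\sum_{a\in A}c_{ab}\,\ol{g(t+a-\lambda)}&=0\qquad\text{for }(b,\lambda)\in J.\label{eq:sys2}
\end{align}
It has at most $2n\mu<n^2$ equations, so it has a solution $c(t)$ of norm one. We can choose $c(t)$ measurably, by normalizing the first nonzero column of the orthogonal projection onto the solution space. For $k=a+b\in A+B$, define a bounded $\Lambda$-periodic function $m_k$ by
$$m_k(t+a+\lambda)=c_{ab}(t)\quad(t\in P,\ \lambda\in\Lambda),\qquad m_k=0\ \text{ outside }P+a+\Lambda .$$
Put
$$f(s)=\sum_{k\in A+B}m_k(s)\,g(y+k-s),\qquad h(s)=\sum_{k\in A+B}\ol{m_k(y+k-s)}\,g(y+k-s).$$
Grouping the terms of $f$ according to $a$ and using \eqref{eq:sys1}, we see that $f\in L^2(\Omega_1\cap K)$. Grouping the terms of $h$ according to $b$ and using \eqref{eq:sys2}, we see that $h\in L^2(\Omega_2\cap K)$. Apply Lemma \ref{lem:pair} to each $k$. Since $\ip k\xi=1$ for $\xi\in\Gamma$, we get
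$$V_gh(x,\xi)=\ol{\ip{x+y}\xi}\;\ol{V_gf(x,\xi)}\qquad\text{on }\Lambda\times\Gamma .$$
If $f\neq0$, then $f\not\sim h$ because $\Omega_1\cap\Omega_2=\emptyset$, and phase retrieval fails.

Suppose that $f=0$. Pick $a_0,b_0$ such that $c_{a_0b_0}$ is not a.e.\ zero. For $\lambda_0\in\Lambda$, let $U=y-P-a_0+\lambda_0$ and
$$u(s)=\sum_{k\in A+B}\ol{m_k(y+k-s)}\,\mathbf 1_U(s-k).$$
The summands have disjoint supports, and the one with $k=a_0+b_0$ is nonzero. So $u\ne0$. Also, $u$ vanishes outside $\Omega_2\cap(U+A+B)$, so $u\in L^2(K)$ once $|\lambda_0|$ is large. Finally, for $(x,\xi)\in\Lambda\times\Gamma$,
$$V_gu(x,\xi)=\int_U\ol{f(x+y-s)}\;\ol{\ip s\xi}\,ds=0 .$$
Thus $u$ cannot be distinguished from $0$, and phase retrieval fails again.
\end{proof}

\begin{proof}[Proof of Theorem C]
(1) If $\R^d\setminus K$ is null, no window works, by \cite[Theorem 5.3]{ACNPV} with $G=\R^d$: for every $g\in L^2(\R^d)$ and every proper closed subgroup $\Gamma$, there are $f\not\sim h$ in $L^2(\R^d)$ with $|V_gf|=|V_gh|$ on $\R^d\times\Gamma$. Suppose that $\R^d\setminus K$ has positive measure. A function with compactly supported Fourier transform is real analytic, so it cannot lie in $L^2(K)$ unless it is zero. Hence Proposition \ref{prop:one} applies, with $E=L^2(K)$ and $X$ the Schwartz space.

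(2) The necessary condition is Proposition \ref{prop:lattice}. Integrating $\#((t+\Lambda)\setminus K)$ over a fundamental domain gives $|\R^d\setminus K|=\infty$.

Suppose that $\R^d\setminus K$ contains arbitrarily large balls. Given $g_0,\phi\in\calC_c^\infty(\R^d)$, choose $x\in\Lambda$ such that $T_xg_0$ vanishes on $K$. For $g=g_0+\delta T_{-x}\phi$ with $\delta>0$, and for $f\in L^2(K)$, we have $V_gf(x,0)=\delta\ip f\phi$. So, for every $\varepsilon>0$, the open set of Lemma \ref{lem:open} with $E=L^2(K)$, $\Sigma=\Lambda\times\{0\}$ and $\Theta=|Q_{f,h}(\phi)|$ is dense in the Schwartz space. Let $\phi$ run through a countable set dense in $L^2(\R^d)$ and let $\varepsilon\to0$. For generic $g$, equal measurements then imply $Q_{f,h}=0$, that is, $f\sim h$.
\end{proof}

\begin{example}
Let $K=\R^d\setminus[0,1)^d$ and $\Lambda=\Z^d$. By Theorem A, some Schwartz window does phase retrieval in $L^2(K)$ with the discrete set of frequencies $\{\sqrt n:n\in\N\}^d$. By Theorem C, no window in $L^2(\R^d)$ does so with a lattice of frequencies, however fine. On the other hand, let the complement of $K$ be a union of balls of radii $1,2,3,\dots$. Then every product of lattices admits a window. If the centers are far enough away, the measure of $\{t\notin K:|t|\le R\}$ tends to infinity as slowly as we wish. So the requirement of infinite measure in Theorem C cannot be strengthened to any rate of growth.
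\end{example}

For products of lattices, a gap remains between our necessary and our sufficient condition.

\begin{question}
Given lattices $\Lambda,\Gamma\subseteq\R^d$, which measurable sets $K$ admit a window $g\in L^2(\R^d)$ such that $(g,\Lambda,\Gamma)$ does phase retrieval in $L^2(K)$?
\end{question}

\end{document}
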